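# Differentially Private Counting Queries on Near-Shortest Paths with Polylogarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected $n$-vertex graph with public positive weights and private edge attributes. The differentially private counting query problem on approximate shortest paths asks, for every pair of vertices, for a path of small stretch and an estimate of the attribute sum along it. Campbell and Zhu obtained stretch $O(k\log\log n)$ with additive error $\widetilde O(kn^{1/k}/\varepsilon)$ under $\varepsilon$-DP, and asked for the optimal trade-off. We show that for every fixed $\alpha>0$, stretch $1+\alpha$ is achievable with error $\operatorname{polylog}(n)/\varepsilon$, under $\varepsilon$-DP and in polynomial time. More generally, for $1/n\le\alpha\le 1/2$, $\varepsilon\le1$ and success probability $1/2$, the optimal worst-case error is, up to constant factors,
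$$\frac1\varepsilon\left(2+\frac{\log n}{\log(1/\alpha)}\right)^{\Theta(\log(1/\alpha))}.$$
The lower bound also holds for $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/100$, even if the paths depend on the private data. The upper bound rests on a collection of subtrees of $G$ with small edge overlap, in which near-shortest paths are obtained by switching trees a small number of times.

## 1 Introduction

Differential privacy (DP) [9] limits how much the output distribution of an algorithm can depend on one individual's data. When many statistics of the same data are released, the noise required depends on how those statistics overlap.

In the *counting query* problem of Deng et al. [7], a weighted graph $G=(V,E,\mathbf w)$ is public and an attribute function $f:E\to\mathbb R^+$ is private. For example, $\mathbf w$ may record travel times and $f$ the number of people on each road. The task is to estimate the sum of $f$ along a path between every two vertices. If these must be shortest paths, the worst-case error is $\widetilde\Theta(n^{1/4})$ for fixed privacy parameters, where $n=|V|$ [7, 4, 3].

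Campbell and Zhu [5] proposed using paths of *stretch* $t$, that is, paths at most $t$ times longer than a shortest one. Their main theorems turn a collective tree spanner with stretch $t$ and $\eta$ trees into algorithms with error $\widetilde O(\eta/\varepsilon)$ under $\varepsilon$-DP and $\widetilde O(\sqrt\eta/\varepsilon)$ under $(\varepsilon,\delta)$-DP. For general graphs they take $t=O(k\log\log n)$ and $\eta=kn^{1/k}$. They leave open the best trade-off between stretch and error.

We determine this trade-off for stretch between $1+1/n$ and $3/2$, up to the constant in the exponent of the error. In particular, any fixed stretch above $1$ suffices for polylogarithmic error.

No collective tree spanner can give such a result, since stretch below $2$ in the unweighted complete graph needs at least $n/2$ trees. We relax the notion in two ways. First, we count only the trees that contain a given edge. Second, a path may switch from one tree to another. We call the resulting object a *switching cover*.

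### 1.1 Our Results

Graphs are simple and undirected, with positive weights. The input graph is connected and has $n\ge2$ vertices. Logarithms are to base $2$. For $\alpha\in(0,1/2]$, put
$$\Lambda=\log\left(2+\frac{\log n}{\log(1/\alpha)}\right),\qquad \Psi=\Psi(n,\alpha)=\alpha^{-\Lambda}=\left(2+\frac{\log n}{\log(1/\alpha)}\right)^{\log(1/\alpha)}.$$
An output is *$(t,\mathcal E)$-accurate* if, for all pairs at once, it gives a simple path of stretch at most $t$ and the attribute sum on that path to within $\mathcal E$. All implicit constants are absolute. In particular, they do not depend on the weights.

**Theorem 1.** *For $\alpha\in[1/n,1/2]$, $\varepsilon\in(0,1]$ and $\gamma\in(0,1/2]$, there is a polynomial-time $\varepsilon$-DP algorithm that is $\big(1+\alpha,\ \Psi^{O(1)}\log(1/\gamma)/\varepsilon\big)$-accurate with probability $1-\gamma$. Its paths depend only on public data.*

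**Theorem 2.** *There is a constant $c_0>0$ such that, for all sufficiently large $n$ and all $\alpha\in[1/n,1/2]$, some $n$-vertex graph has the following property. For $\varepsilon\in(0,1]$ and $0\le\delta\le\varepsilon/100$, every $(\varepsilon,\delta)$-DP algorithm that is $(1+\alpha,\mathcal E)$-accurate with probability $1/2$ has $\mathcal E\ge c_0\Psi^{c_0}/\varepsilon$. The algorithm may choose its paths using the private attributes.*

Some power of $\log n$ remains necessary at every larger constant stretch.

**Theorem 3.** *There is a constant $c_1>0$ such that, for all sufficiently large $n$ and $1\le t\le c_1\log n$, some $n$-vertex graph has the following property. For $\varepsilon,\delta$ as in Theorem 2, every $(\varepsilon,\delta)$-DP algorithm that is $(t,\mathcal E)$-accurate with probability $1/2$ has $\mathcal E=\Omega\big(\sqrt{(\log n)/t}\,/\varepsilon\big)$.*

Elementary estimates of $\Psi$, given in Appendix B, yield two corollaries.

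**Corollary 1.** *For $\alpha,\varepsilon,\gamma$ as in Theorem 1, there is an $\varepsilon$-DP algorithm with stretch $1+\alpha$ whose error is at most $(2+\log n)^{O(\log(1/\alpha))}\log(1/\gamma)/\varepsilon$ with probability $1-\gamma$.*

**Corollary 2.** *Fix $\varepsilon\in(0,1]$, $\delta\in[0,\varepsilon/100]$ and success probability $1/2$, and let $\alpha=\alpha(n)\in[1/n,1/2]$. At stretch $1+\alpha$, polylogarithmic error is achievable on all graphs if and only if $\alpha=\Omega(1)$. Error $n^{o(1)}$ is achievable on all graphs if and only if $\alpha=n^{-o(1)}$.*

The constants in the exponents of Theorems 1 and 2 are far apart, and we have not optimized them. If stretch $O(\log n\log\log n)$ is acceptable, the algorithm of [5] has a smaller power of $\log n$ than ours.

### 1.2 Related Work

**Private Queries on Paths.** Sealfon [19] introduced private distance release and obtained polylogarithmic error on trees. Fan and Li [13] treated trees by heavy paths, as we do in Lemma 4. For counting queries on exact shortest paths, error $\widetilde O(n^{1/4})$ is due to Deng et al. [7] under $(\varepsilon,\delta)$-DP and to Ashvinkumar et al. [3] under $\varepsilon$-DP. The matching lower bound is due to Bodwin et al. [4]. Recent algorithms for private distances [14, 22] select edges shared by many paths and recurse on their endpoints. Our selection of hubs is a non-private greedy rule of the same kind.

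**Collective Tree Spanners.** The spanner used in [5] is that of Abraham et al. [2]. Elkin and Shabat [11] recently obtained stretch $(2+\xi)k$ with $O(n^{1/k}\log^2 n/\xi)$ trees. Combined with [5], this gives stretch $O(k)$ with error $\widetilde O(n^{1/k}/\varepsilon)$ under $\varepsilon$-DP and $\widetilde O(n^{1/(2k)}/\varepsilon)$ under $(\varepsilon,\delta)$-DP. Both errors are polynomial at constant stretch.

**Hopsets.** The closest earlier work is that of Ashvinkumar et al. [3] on *low-sensitivity hopsets*, in which each edge is bypassed by few shortcuts. For $\alpha\ge1/\operatorname{polylog}(n)$, they obtain stretch $1+\alpha$ with $n^{o(1)}$ hops and $n^{o(1)}$ sensitivity. Adding noise to these shortcuts gives error $n^{o(1)}/\varepsilon$ along near-shortest walks. This is the best earlier bound we know at constant stretch. Switching covers are a tree version of their notion, and our construction makes both parameters polylogarithmic for fixed $\alpha$. They also prove lower bounds for such hopsets, whereas Theorem 2 applies to all private algorithms.

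We borrow two standard devices from emulators and hopsets [21, 10, 16]. One is to jump between the first and last dense parts of a path. The other is to remove the dependence on the weights by grouping very light edges. Our hard graph adapts the hierarchy of Abboud, Bodwin and Pettie [1], which builds on the alternation idea of Hesse [15]. In their graphs every level adds connecting paths, so the tolerated stretch shrinks with the number of levels. We interleave the levels instead, and use a maximal inequality to avoid that loss.

## 2 Preliminaries

We write $d_H$ for the distance in a graph $H$, and $P[x,y]$ for the part of a path $P$ from $x$ to $y$. Paths are simple, while walks may repeat vertices. We begin with the privacy model of [7, 5].

**Definition 1.** *Attribute functions $f,f'$ are neighboring if $\sum_e|f(e)-f'(e)|\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(f)\in S]\le \mathrm e^\varepsilon\Pr[\mathcal M(f')\in S]+\delta$ for all neighboring $f,f'$ and all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

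Our algorithms output a $u$–$v$ path $Q_{uv}$ and a number $\widetilde\omega(u,v)$ for every pair $u,v$. The privacy requirement covers the whole output, including the paths.

**Definition 2.** *An algorithm is $(t,\mathcal E)$-accurate with probability $1-\gamma$ if, for every $f$, with probability at least $1-\gamma$ all pairs satisfy*
$$\mathbf w(Q_{uv})\le t\cdot d_G(u,v)\qquad\text{and}\qquad\Big|\widetilde\omega(u,v)-\sum_{e\in Q_{uv}}f(e)\Big|\le\mathcal E.$$

Next we define the structure behind our algorithm.

**Definition 3.** *A collection $\mathbf T$ of subtrees of $G$ has overlap $\kappa$ if every edge lies in at most $\kappa$ of them. A $\beta$-walk in $\mathbf T$ is a concatenation of at most $\beta$ paths, each contained in a tree of $\mathbf T$. We call $\mathbf T$ a $(t,\kappa,\beta)$-switching cover if it has overlap $\kappa$ and every pair $u,v$ is joined by a $\beta$-walk of length at most $t\cdot d_G(u,v)$.*

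A *$t$-collective tree spanner* is a set of spanning trees such that every pair has stretch at most $t$ in one of them. If it has $\eta$ trees, it is a $(t,\eta,1)$-switching cover. The upper bound uses the following three known results.

**Lemma 1 (Laplace Mechanism, [9]).** *Suppose that $\|F(f)-F(f')\|_1\le\Delta$ for all neighboring $f,f'$. Adding independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise to each coordinate of $F(f)$ is $\varepsilon$-DP.*

**Lemma 2 ([6]).** *For $\gamma\in(0,1/2]$, a sum of $m$ independent $\mathrm{Lap}(b)$ variables has absolute value $O(b\sqrt m\log(1/\gamma))$ with probability at least $1-\gamma$.*

**Lemma 3 ([2], with $k=\lceil\log n\rceil$).** *One can compute in polynomial time a $t_0$-collective tree spanner of $G$ with $O(\log n)$ trees, where $t_0=O(\log^2 n)$.*

The following facts about $\Psi$ are proved in Appendix B.

**Proposition 1.** *For $n\ge2$ and $\alpha\in(0,1/2]$:*

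1. *$\max\{1/\alpha,\ 2+\log n\}\le\Psi(n,\alpha)\le(2+\log n)^{\log(1/\alpha)}$;*
2. *$\Psi(n,\alpha/7)\le\Psi(n,\alpha)^4$;*
3. *$\Psi(n,\alpha)$ increases as $\alpha$ decreases.*

## 3 DP Counting Queries on Near-Shortest Paths

We first show how to answer counting queries from a switching cover. We then construct a cover for one distance scale, and finally combine the scales.

**Lemma 4.** *If $G$ has a $(t,\kappa,\beta)$-switching cover, then for $\gamma\in(0,1/2]$ there is an $\varepsilon$-DP algorithm that is $\big(t,\ O(\kappa\sqrt\beta\,\log^2 n\,\log(n/\gamma)/\varepsilon)\big)$-accurate with probability $1-\gamma$.*

*Proof.* We first turn the $\beta$-walk of each pair $u,v$ into a simple path, processing its tree paths in order. Let $P$ be the simple path from $u$ built so far, and let $P'$ be the next tree path, which runs from the end of $P$ to a vertex $y$. Let $z$ be the first vertex of $P$ that lies on $P'$. Replace $P$ by $P[u,z]$ followed by $P'[z,y]$. The final path $Q_{uv}$ is simple, is still a $\beta$-walk, and is no longer than the original walk.

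The heavy path decomposition [20] partitions the edges of each tree into paths so that every path of the tree meets $O(\log n)$ parts, each in an interval. Number the edges along each part, and call the dyadic intervals of this numbering *atoms*. An edge of $G$ lies in at most $\Delta=\kappa(1+\log n)$ atoms. Release the attribute sum of each atom with independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise. This is $\varepsilon$-DP by **Lemma 1**.

Each $Q_{uv}$ is an edge-disjoint union of $O(\beta\log^2 n)$ atoms. Let $\widetilde\omega(u,v)$ be the sum of their released values. The atoms are distinct, so their noise terms are independent. The error bound follows from **Lemma 2** with failure probability $\gamma/n^2$ and a union bound. □

The cover is built by a recursion on sets of pairs that remain to be connected. Fix a subgraph $H$ of $G$, not necessarily connected. Write $d=d_H$, and let $B(z,\rho)$ be the closed ball of radius $\rho$ about $z$ in $H$.

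**Definition 4.** *An $(r,N)$-demand is a set $\mathcal D$ of ordered pairs $(u,v)$ with $0<d(u,v)\le r$ such that, for every vertex $z$, at most $N$ pairs of $\mathcal D$ have their first vertex in $B(z,4r)$. A chain for $(u,v)$ is a sequence $u=x_0,\dots,x_m=v$ with $\sum_i d(x_{i-1},x_i)=d(u,v)$. The pairs $(x_{i-1},x_i)$ are its links.*

The next lemma splits each pair into links of three kinds. A *finished* link is routed at once, with a small detour. A link labeled $1$ passes to a demand in which $N$ is replaced by about $N^{6/7}$. A link labeled $0$ makes no such progress, but there are few of these. Splitting does not increase length, and a finished link is never touched again. The stretch therefore does not accumulate over the recursion.

**Lemma 5.** *Let $\alpha\in(0,1/2]$, let $K\ge9$ be an integer, let $\mathcal D$ be an $(r,N)$-demand, and put $s=r/K$. There are a collection $\mathbf T$ of subtrees of $H$ with overlap $2\log n+3$, an $(s,2KN)$-demand $\mathcal D_0$, and an $(s,17K^3N^{6/7})$-demand $\mathcal D_1$ with the following property. Every pair of $\mathcal D$ has a chain of at most $4K$ links, each labeled finished, $0$ or $1$, such that:*

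1. *each finished link $(x,y)$ is joined by a $3$-walk in $\mathbf T$ of length at most $(1+\alpha)d(x,y)$;*
2. *each link labeled $i\in\{0,1\}$ belongs to $\mathcal D_i$;*
3. *at most $200/\alpha$ links are labeled $0$.*

*Proof.* **Blocks.** We cut a path into *blocks* by repeatedly removing its longest prefix of length at most $s$, or its first edge if that edge is longer than $s$. A block is *short* if its length is at most $s$. Otherwise it is a single edge, and is called *long*. Two consecutive blocks have total length greater than $s$. Hence a path of length $\lambda>0$ with $m$ blocks satisfies
$$\lfloor m/2\rfloor<\lambda/s.\tag{1}$$
In particular, a path of length at most $r$ has at most $2K-1$ blocks. Choose a shortest path for each pair of $\mathcal D$ and cut it into blocks. Blocks of different pairs count as different objects.

**Hubs and centers.** For $\rho\in[0,r]$ and $\theta>0$, consider the following greedy procedure. All blocks start unmarked. While some ball $B(z,\rho)$ contains a vertex of more than $\theta$ unmarked blocks, select $z$ and mark those blocks. At termination:

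- (a) every marked block has a vertex within distance $\rho$ of a selected vertex;
- (b) every ball of radius $\rho$ meets at most $\theta$ unmarked blocks;
- (c) every ball of radius $2r$ contains at most $2KN/\theta$ selected vertices.

To see (c), note that a block marked by a vertex of $B(z,2r)$ belongs to a pair whose first vertex is within $2r+\rho+r\le4r$ of $z$. There are at most $2KN$ such blocks, and each selection marks more than $\theta$ new ones.

Run the procedure twice, with separate marks. The run with $(\rho,\theta)=(0,N^{4/7})$ selects *hubs*, and the run with $(\rho,\theta)=(4s,N^{6/7})$ selects *centers*. By (c), every ball of radius $2r$ contains
$$\text{at most }2KN^{3/7}\text{ hubs and at most }2KN^{1/7}\text{ centers.}\tag{2}$$

**Splitting a path.** Let $P$ be one of the chosen paths. Suppose it has hub-marked blocks, and let $I$ and $I'$ be the first and the last. Choose hubs $x\in I$ and $y\in I'$, with $x=y$ if $I=I'$. Call $P[x,y]$ the *trunk*. The part of $I$ before $x$ and the part of $I'$ after $y$ are *stubs*. The blocks before $I$ form a *run*, and so do the blocks after $I'$. If $P$ has no hub-marked block, all of $P$ is one run. Parts without edges are discarded.

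If a run has short center-marked blocks, its *bridge* extends from the start of the first such block to the end of the last. The blocks of a run that lie in no bridge are *loose*. Thus no block of a bridge is hub-marked, and no short loose block is center-marked.

Let $F$ be a shortest-path forest rooted at the centers, in which every vertex that can reach a center is joined to a nearest one. By (a), both ends of a bridge are within $5s$ of their roots in $F$. A bridge is *small* if its length is less than $40s/\alpha$. The *type* of any other bridge is the ordered pair of the roots of its two ends. A type is *common* if more than $N^{4/7}$ bridges have it, and *rare* otherwise. Bridges are called common or rare according to their type.

For each ordered pair $(x,y)$ that occurs as the ends of a trunk, fix one shortest path $R_{xy}$ and cut it into blocks. Replace every trunk from $x$ to $y$ by $R_{xy}$, which does not change any length. The links of the chain are the pairs of endpoints of the following parts.

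| Part | Label |
|---|---|
| a whole common bridge | finished |
| a long block outside common bridges, including a stub that is a long block | finished |
| a stub of a short block, or a short block of a small bridge | $0$ |
| a short block that is loose, lies in a rare bridge, or lies in $R_{xy}$ | $1$ |

Every part is a shortest path, so the links form a chain. At most $2K$ links come from $P$ and at most $2K-1$ from $R_{xy}$. There are at most two stubs and two small bridges. By (1), at most $2+2(80/\alpha+1)\le200/\alpha$ links are labeled $0$. Let $\mathcal D_i$ be the *set* of all links labeled $i$, over all the chains.

**The new demands.** The two ends of every pair in $\mathcal D_0\cup\mathcal D_1$ are at distance at most $s$. Fix $z$, and count the pairs whose first vertex is in $B(z,4s)$.

Such a pair of $\mathcal D_0$ comes from a pair of $\mathcal D$ whose first vertex is in $B(z,4s+r)\subseteq B(z,4r)$. So there are at most $2KN$ of them.

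The pairs of $\mathcal D_1$ have three sources.

- Loose blocks give at most $N^{6/7}$ pairs, by (b).
- If $R_{xy}$ meets $B(z,4s)$, then $x$ and $y$ are hubs in $B(z,2r)$. By (2), these paths give at most $(2KN^{3/7})^2\cdot2K=8K^3N^{6/7}$ pairs.
- If a rare bridge meets $B(z,4s)$, both of its roots are within $4s+r+5s\le2r$ of $z$. By (2), these bridges give at most $(2KN^{1/7})^2\cdot N^{4/7}\cdot2K=8K^3N^{6/7}$ pairs.

The total is at most $17K^3N^{6/7}$.

**The trees.** For each common type, independently choose a uniformly random bridge of that type as its *representative*. Let $Y_e$ be the number of representatives containing the edge $e$. Property (b) for hubs, applied at an endpoint of $e$, shows that at most $N^{4/7}$ bridges contain $e$. Each is chosen with probability less than $N^{-4/7}$. So $Y_e$ is a sum of independent indicators with $\mathbb E Y_e\le1$, and $\mathbb E\,2^{Y_e}\le\mathrm e$. Hence some choice has $\sum_e2^{Y_e}\le2n^2$. Fix such a choice. Then $Y_e\le2\log n+1$ for all $e$.

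Let $\mathbf T$ consist of the representatives, the trees of $F$, and each edge of $H$ as a one-edge tree. Its overlap is at most $2\log n+3$. A long block is served exactly by its own edge. For a common bridge from $x$ to $y$, let its representative run from $x'$ to $y'$. Walk from $x$ to $x'$ in $F$, follow the representative, and walk from $y'$ to $y$ in $F$. The first and last parts each have length at most $10s$. The representative is a shortest path, so its length is at most $d(x,y)+20s$. The total is at most $d(x,y)+40s\le(1+\alpha)d(x,y)$, because the bridge is not small. □

Iterating this step handles one distance scale.

**Lemma 6.** *Let $H$ be a subgraph of $G$, let $D>0$, and let $\alpha\in(0,1/2]$. There is a collection of subtrees of $G$ with overlap $\Psi^{O(1)}$ in which every pair with $d_H(u,v)\le D$ is joined by a $\Psi^{O(1)}$-walk of length at most $(1+\alpha)d_H(u,v)+\alpha D$.*

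*Proof.* Put $K=\lceil3200/\alpha^3\rceil$ and $R=\lceil C\Lambda\rceil$. We have $\Lambda\ge1$, $\ \alpha^{-\Lambda}\ge2+\log n$ and $2^\Lambda\ge\log n/\log(1/\alpha)$. So a large enough absolute constant $C$ ensures
$$t_0\,\alpha^{R-1}\le1\qquad\text{and}\qquad n^{2(6/7)^{R/2}}\le1/\alpha,\tag{3}$$
with $t_0$ as in **Lemma 3**. Also $K\le\alpha^{-15}$, so $K^{O(R)}=\Psi^{O(1)}$.

We define a demand $\mathcal D_\sigma$ for each binary string $\sigma$ of length at most $R$. For the empty string, take all ordered pairs with $0<d_H(u,v)\le D$. This is a $(D,n^2)$-demand. For $|\sigma|<R$, apply **Lemma 5** to $\mathcal D_\sigma$ to obtain $\mathbf T_\sigma$, $\mathcal D_{\sigma0}$ and $\mathcal D_{\sigma1}$. By induction, if $\sigma$ has $j$ ones, then $\mathcal D_\sigma$ is a $(DK^{-|\sigma|},N_\sigma)$-demand with
$$N_\sigma=(17K^3)^{|\sigma|}\,n^{2(6/7)^j}.$$
Call a string of length $R$ *successful* if it has at least $R/2$ ones. Our collection consists of:

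- all the collections $\mathbf T_\sigma$;
- a shortest path in $H$ for every pair of $\mathcal D_\sigma$, for each successful $\sigma$;
- the trees of **Lemma 3**.

If one shortest path is chosen for each pair of an $(r,N)$-demand, an edge lies on at most $N$ of them, since they all start within distance $r$ of a fixed endpoint of that edge. By (3), the overlap of our collection is at most
$$2^R(2\log n+3)+2^R(17K^3)^R/\alpha+O(\log n)=\Psi^{O(1)}.$$

Now fix $(u,v)$ and expand it for $R$ rounds. In each round, replace every unfinished link, assigned to some $\mathcal D_\sigma$, by its chain, and assign the new links labeled $i$ to $\mathcal D_{\sigma i}$. The result is a chain for $(u,v)$ with at most $(4K)^R$ links. Route each finished link by its $3$-walk, and each link of a successful string by its shortest path. Together these have length at most $(1+\alpha)d_H(u,v)$.

A string of length $R$ with $j$ ones is assigned at most $(4K)^j(200/\alpha)^{R-j}$ links of this chain, each of distance at most $DK^{-R}$. Since $200/(\alpha K)\le\alpha^2/16$, the links of unsuccessful strings have total distance at most
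$$2^R D\max_{j<R/2}4^j\Big(\frac{200}{\alpha K}\Big)^{R-j}\le2^RD\cdot2^R\Big(\frac\alpha4\Big)^R=\alpha^RD.$$
Route these links in the trees of **Lemma 3**. As $d_G\le d_H$, this costs at most $t_0\alpha^RD\le\alpha D$. The whole walk consists of at most $3(4K)^R=\Psi^{O(1)}$ tree paths. □

The number of distance scales can be much larger than $\operatorname{polylog}(n)$. We therefore arrange for each edge to take part in only a few of them.

**Lemma 7.** *For every $\alpha\in(0,1/2]$, the graph $G$ has a $(1+\alpha,\Psi^{O(1)},\Psi^{O(1)})$-switching cover.*

*Proof.* Put $\alpha'=\alpha/7$ and $L=\lceil\log(n/\alpha')\rceil$. For $i\in\mathbb Z$, an *$i$-component* is a connected component of the graph on $V$ formed by the edges of weight at most $2^i$. An $(i-L)$-component is *dominant at scale $i$* if it has more than half of the vertices of the $i$-component containing it. Let $H_i$ consist of the edges of weight at most $2^i$, except those with both ends in a component dominant at scale $i$.

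Consider an edge $xy$ with weight in $(2^{a-1},2^a]$. It belongs to $H_i$ only if $i\ge a$. If it belongs to $H_i$ with $i\ge a+L$, then $x$ and $y$ lie in one $(i-L)$-component, which is not dominant. The component of $x$ thus at least doubles in size between scales $i-L$ and $i$. This happens at most $\log n$ times in each residue class modulo $L$. So every edge belongs to at most $L(1+\log n)$ of the graphs $H_i$.

Apply **Lemma 6** with parameters $2^i$ and $\alpha'$ to every $H_i$ that has an edge. Use the same trees from **Lemma 3** each time, and include them only once. All other trees built for $H_i$ lie in $H_i$. Add a minimum spanning tree of $G$. By **Proposition 1**, the total overlap is $\Psi(n,\alpha)^{O(1)}$.

Let $P$ be a shortest $u$–$v$ path, with $2^{i-1}<d_G(u,v)\le2^i$. It lies in one $i$-component, which contains at most one dominant component. If $P$ meets no dominant component, it lies in $H_i$, and we use the walk from **Lemma 6**.

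Otherwise, let $x$ and $y$ be the first and last vertices of $P$ in the dominant component. Then $P[u,x]$ and $P[y,v]$ lie in $H_i$, and we use **Lemma 6** for each of them that has an edge. We join $x$ to $y$ in the minimum spanning tree. That tree path minimizes the largest edge weight among $x$–$y$ paths, so its length is at most $n2^{i-L}\le\alpha'2^i$.

In both cases we obtain a $\Psi^{O(1)}$-walk of length at most
$$(1+\alpha')d_G(u,v)+3\alpha'2^i\le(1+\alpha)d_G(u,v).\qquad\square$$

*Proof (of **Theorem 1**).* Apply **Lemma 4** to the cover of **Lemma 7**, which is built from public data alone. Since $\Psi\ge2+\log n$ and $\gamma\le1/2$, the error is $\Psi^{O(1)}\log(1/\gamma)/\varepsilon$. The running time is bounded below. □

**Runtime Analysis.** A demand has at most $n^2$ pairs, and a path has fewer than $n$ blocks. The representatives in **Lemma 5** can be found by the method of conditional expectations [18], applied to $\sum_e2^{Y_e}$. So each use of that lemma takes polynomial time. There are fewer than $2^R=\operatorname{polylog}(n)$ uses per scale, and at most $|E|L(1+\log n)$ scales with an edge. For $\alpha\ge1/n$, **Proposition 1** gives $\Psi\le3^{\log n}$, so the walks also have polynomial size. The algorithm therefore uses polynomially many arithmetic operations and Laplace samples.

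## 4 Lower Bounds for Near-Shortest Paths

An algorithm is free to choose its paths, so a discrepancy bound for one fixed path system is not enough. We first give a reconstruction attack, in the tradition of [8, 17], that tolerates small data-dependent changes to the paths. We then build a graph in which only small changes are possible. Below, $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 8.** *Suppose that $G$ has $m$ designated edges and a list of $q$ vertex pairs. Let $A_0\in\{0,1\}^{q\times m}$ have $p\ge1$ ones in each row and $c\ge p$ ones in each column. Assume that:*

1. *$\|A_0^\top A_0/c-I\|_F^2\le m/200$;*
2. *for every path of stretch at most $t$ between the $i$-th pair, its incidence vector on the designated edges differs from row $i$ of $A_0$ in at most $p/200$ entries.*

*If $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/100$, then every $(\varepsilon,\delta)$-DP algorithm that is $(t,\mathcal E)$-accurate with probability $1/2$ has $\mathcal E>\sqrt p/(300\varepsilon)$.*

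*Proof.* Counting ones gives $qp=cm$, so $q\ge m$. Take a polar decomposition $A_0/\sqrt c=UM^{1/2}$, where $M=A_0^\top A_0/c$ and $U$ has orthonormal columns $U_1,\dots,U_m$. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$,
$$\|A_0/\sqrt c-U\|_F=\|M^{1/2}-I\|_F\le\sqrt{m/200}.$$

Let $g=\lfloor1/\varepsilon\rfloor$, and suppose that $\mathcal E\le\sqrt p/(300\varepsilon)\le g\sqrt p/150$. Give the designated edges independent uniform attributes $f_1,\dots,f_m\in\{g/10,2g/10,\dots,g\}$, and give all other edges attribute $1$. Let $A$, with columns $A_i$, be the incidence matrix of the paths output for the listed pairs, restricted to the designated edges. Let $z$ be the vector of their estimates, less the known contribution of the other edges. Put $\xi=z-Af$ and $a_i=\langle U_i,A_i\rangle$.

An observer who sees the output and all attributes other than $f_i$ can compute
$$\frac1{a_i}\Big\langle U_i,\ z-\sum_{j\ne i}f_jA_j\Big\rangle=f_i+\frac{\langle U_i,\xi\rangle}{a_i}.$$
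The observer guesses the nearest multiple of $g/10$, and guesses arbitrarily if $a_i=0$.

Suppose that the output is accurate. Condition 2 gives $\|A-A_0\|_F^2\le qp/200=cm/200$, so
$$\sum_i(a_i/\sqrt c-1)^2\le\|A/\sqrt c-U\|_F^2\le m/50.$$
Thus at most $m/10$ indices have $a_i<\sqrt c/2$. Also $\sum_i\langle U_i,\xi\rangle^2\le q\mathcal E^2\le cmg^2/150^2$, so at most $m/10$ indices have $|\langle U_i,\xi\rangle|\ge g\sqrt c/40$. For every other index, the computed value is less than $g/20$ from $f_i$, and the guess is correct. Averaged over $i$, the guess is therefore correct with probability at least $0.5\cdot0.8=0.4$.

Now fix $i$ and all the other attributes. Let $\Pr_v$ denote probability when $f_i=v$. Applying Definition 1 a total of $g$ times gives
$$\Pr_v[\text{guess}=v]\le\mathrm e\cdot\Pr_g[\text{guess}=v]+\mathrm e\,g\delta.$$
Averaging over the ten values of $v$, the guess is correct with probability at most $\mathrm e/10+\mathrm e/100<0.3$. This is a contradiction. □

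In applying this lemma we may start from a disconnected graph with at most $n$ vertices. Adding vertices and sufficiently heavy edges makes it a connected $n$-vertex graph, without changing the paths of stretch at most $t$ between the listed pairs.

**The Hard Graph.** Fix $k\ge1$ and an even integer $\ell\ge4$. Put $h=2\ell^{k+1}$, $p=\ell^k$ and $W_0=\ell^{k+2}$. Let $X_0$ be a set of size $W_0$. For $1\le j\le k$, let $X_j=(\mathbb Z/W_{j-1}^3\mathbb Z)^4$, which has size $W_j=W_{j-1}^{12}$. Number the elements of each $X_j$ by $0,\dots,W_j-1$. Using these numbers, define maps $X_{j-1}\to X_j$ by
$$\phi_0(x)=(x,x^2,0,0),\qquad\phi_1(x)=(0,0,x,x^2).$$

The graph has layers $0,\dots,h$, each a copy of $X_0\times\dots\times X_k$. We call the coordinate $x_j$ *register $j$*. All edges have weight $1$, and *step $\tau$* consists of the edges between layers $\tau-1$ and $\tau$. Step $\tau$ has *level* $j\in\{0,\dots,k\}$ and *index* $i$ if $\tau=(2i+1)\ell^j$. Since $\ell$ is even, a step has at most one level. Step $h$ has none.

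For $1\le j\le k$, the *$j$-checkpoints* are $0$, $h$ and, if $j<k$, the steps of level $j+1$. A *$j$-phase* is the closed interval between two consecutive $j$-checkpoints. It has length at most $2\ell^{j+1}$ and contains at most $\ell$ steps of level $j$. If both of its ends are steps of level $j+1$, it contains exactly $\ell$ steps of level $j$, with consecutive indices. Give the $j$-phases alternating signs, and let a level-$j$ step $\tau$ have the sign $\operatorname{sgn}(\tau)$ of its phase.

The edges are as follows.

- A step of level $0$ may change register $0$ arbitrarily, and preserves the other registers.
- A step $\tau$ of level $j\ge1$ and index $i$ is a perfect matching. It adds $\operatorname{sgn}(\tau)\,\phi_{i\bmod2}(x_{j-1})$ to register $j$ and preserves the other registers. We say that it *reads* $x_{j-1}$.
- A step with no level preserves all registers.

There are $p$ steps of level $1$. Their edges are the designated edges. The number of vertices is
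$$(h+1)\prod_{j=0}^kW_j\le W_0^{3\cdot12^k}=\ell^{3(k+2)12^k}\le\ell^{128^k}.\tag{4}$$

For $a,b\in X_0$ and $y\in X_1\times\dots\times X_k$, the *canonical path* $P(a,b,y)$ starts at $(a,y)$ in layer $0$ and moves forward to layer $h$. At a level-$0$ step, it sets register $0$ to $a$ if the next level-$1$ step exists and has even index, and to $b$ otherwise. It has length $h$, so it is a shortest path.

On a canonical path, *the value read at a level-$j$ step depends only on $j$ and the parity of its index*. For $j=1$ this holds by definition. Suppose it holds for some $j<k$, with values $a'$ and $b'$. Between consecutive steps of level $j+1$, register $j$ changes by $\pm\frac\ell2(\phi_0(a')+\phi_1(b'))$, with alternating signs. So it also holds for $j+1$.

The bound in the next lemma, as a fraction of $p$, does not depend on $k$.

**Lemma 9.** *Let $\alpha\ge0$, let $P$ be a canonical path, and let $Q$ be a path with the same endpoints and length at most $(1+\alpha)h$. The sets of designated edges of $P$ and $Q$ have symmetric difference at most $17\ell^3\alpha p$.*

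*Proof.* The path $Q$ crosses each step forward once more often than backward. Let $S$ be the set of steps that it crosses backward, so that $|S|\le\alpha h/2$. A step outside $S$ is crossed exactly once. That crossing comes after all crossings of earlier steps and before all crossings of later steps.

For $j\ge1$, let $\Sigma_j^Q(\tau)$ be the total change in register $j$ over all crossings by $Q$ of steps smaller than $\tau$. Define $\Sigma^P_j$ likewise. The two functions agree at $0$ and at $h$, because the paths have the same endpoints and step $h$ changes no register. If $\tau\notin S$, then register $j$ equals $y_j+\Sigma_j^Q(\tau)$ just before $Q$ crosses $\tau$, where $y_j$ is its initial value.

Call a step $\tau$ of level $j\ge1$ *protected* if there are steps $\tau^-\le\tau\le\tau^+$ outside $S$ with $|\tau^\pm-\tau|<\ell^{j-1}$. The nearest steps of level $j-1$ are $\tau\pm\ell^{j-1}$. So register $j-1$ is constant from the crossing of $\tau^-$ through the crossing of $\tau^+$. Hence all crossings of a protected step $\tau$ read one value $Q(\tau)$, and their net effect on register $j$ is that of a single forward crossing. For $j\ge2$ we also have
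$$Q(\tau)=y_{j-1}+\Sigma_{j-1}^Q(\tau).\tag{5}$$
The same identity holds for the value $P(\tau)$ read by $P$.

Call a level-$1$ step $\tau_0$ *good* if every interval of integers $I\ni\tau_0$ has $|I\cap S|<|I|/(4\ell^2)$. The other level-$1$ steps are covered by intervals with $|I|\le4\ell^2|I\cap S|$. A minimal subcover contains each integer at most twice. So the number of level-$1$ steps that are not good is at most
$$8\ell^2|S|\le4\ell^2\alpha h=8\ell^3\alpha p.\tag{6}$$

Fix a good step $\tau_0$. For $j\ge1$, every level-$j$ step within $3\ell^{j+1}$ of $\tau_0$ is protected. Otherwise, $\ell^{j-1}$ consecutive steps starting or ending there would lie in $S$. These steps and $\tau_0$ would lie in an interval of at most $4\ell^{j+1}$ integers, contradicting goodness.

Call a $j$-phase *faithful* if $\Sigma_j^Q=\Sigma_j^P$ at its ends and each of its level-$j$ steps $\tau$ is protected and has $Q(\tau)=P(\tau)$. We show by downward induction on $j$ that every $j$-phase $J$ meeting $[\tau_0-3\ell^j,\tau_0+3\ell^j]$ is faithful.

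All of $J$ lies within $3\ell^j+2\ell^{j+1}\le3\ell^{j+1}$ of $\tau_0$, so its level-$j$ steps are protected. Each end of $J$ is $0$, $h$, or a step of level $j+1$. The last case does not occur for $j=k$. For $j<k$, such a step lies in a faithful $(j+1)$-phase by induction, and (5) applies to it. In every case, $\Sigma_j^Q=\Sigma_j^P$ at both ends of $J$. Thus the level-$j$ steps of $J$ change register $j$ by the same total on both paths.

These steps all have the same sign. Let $z_1,\dots,z_\nu$ be the numbers of the values that $Q$ reads at those of even index, and let $z$ be the number of the single value that $P$ reads there. The first two coordinates of register $j$ give
$$\sum_i z_i\equiv\nu z,\qquad\sum_i z_i^2\equiv\nu z^2\pmod{W_{j-1}^3}.$$
Since $\nu\le\ell\le W_{j-1}$, both congruences are equalities of integers. Hence $\sum_i(z_i-z)^2=0$, and every $z_i$ equals $z$. The last two coordinates give the same conclusion for odd indices. So $J$ is faithful, which completes the induction.

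In particular, for every $j\ge1$ the $j$-phase containing $\tau_0$ is faithful. This gives $\Sigma_j^Q(\tau_0)=\Sigma_j^P(\tau_0)$ for all $j\ge1$, and also $Q(\tau_0)=P(\tau_0)$. A good step is outside $S$, so all registers of $P$ and $Q$ agree just before $\tau_0$. The two paths therefore use the same edge at $\tau_0$.

By (6), $Q$ misses at most $8\ell^3\alpha p$ of the $p$ designated edges of $P$. It has at most $p+\alpha h=p+2\ell\alpha p$ designated edges, since it must cross each of the other $h-p$ steps. The symmetric difference is at most $(16\ell^3+2\ell)\alpha p\le17\ell^3\alpha p$. □

Let $A_0$ be the incidence matrix of canonical paths and designated edges, with one row for each triple $(a,b,y)$. Let $m$ be its number of columns.

**Lemma 10.** *The matrix $A_0$ has $p$ ones in each row and $c=W_0$ ones in each column, and $\|A_0^\top A_0/c-I\|_F^2\le m/\ell^2$.*

*Proof.* Each canonical path crosses each level-$1$ step once. For fixed $a$ and $b$, the map from $y$ to the contents of registers $1,\dots,k$ in any given layer is a bijection. A designated edge determines one of $a,b$. Each of the $W_0$ choices for the other then determines $y$. This gives the column sums.

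Suppose that canonical paths $P$ and $P'$ share designated edges at steps $\tau<\tau'$. Follow $P$ through $\tau$, then $P'$ through $\tau'$, and then $P$ again. This path has length $h$, so by **Lemma 9** with $\alpha=0$ it has the same designated edges as $P$. Thus $P$ and $P'$ share their edges at two consecutive level-$1$ steps. These edges determine $a$ and $b$, and hence $y$, so $P$ and $P'$ have the same triple.

It follows that the off-diagonal entries of $A_0^\top A_0$ are $0$ or $1$. In each row they sum to $c(p-1)$. The squared norm is therefore at most $mp/c=m/\ell^2$. □

**Theorem 3** is a simpler application of **Lemma 8**, and its proof is deferred to **Appendix A**. We use it here for large $\alpha$.

*Proof (of **Theorem 2**).* Put $\alpha_0=3400^{-128}$. If $\alpha>\alpha_0$, then $\Psi\le(2+\log n)^{\log(1/\alpha_0)}$, and the claim follows from **Theorem 3** with $t=3/2$.

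Now let $\alpha\le\alpha_0$, and let $\ell$ be the largest even integer that is at most $\alpha^{-1/128}$. Then $\ell\ge3400$ and $\ell\ge\alpha^{-1/256}$. Put $\mu=\log n/\log(1/\alpha)\ge1$ and $k=1+\lfloor\log_{128}\mu\rfloor$. By (4), the hard graph has at most $\ell^{128\mu}\le\alpha^{-\mu}=n$ vertices.

List the endpoints of the canonical paths. Condition 1 of **Lemma 8** holds by **Lemma 10**. Condition 2 holds for $t=1+\alpha$ by **Lemma 9**, since $17\ell^3\alpha\le17/\ell\le1/200$. Hence $\mathcal E>\ell^{k/2}/(300\varepsilon)$. Finally, $\Lambda=\log(2+\mu)\le2+7k\le9k$, so
$$\ell^{k/2}\ge\alpha^{-k/512}\ge\Psi^{1/4608}.\qquad\square$$

## 5 Conclusion and Future Work

In undirected graphs, allowing any fixed stretch above $1$ reduces the error of private counting queries from $\widetilde\Theta(n^{1/4})$ to a power of $\log n$. For stretch $1+\alpha$ with $1/n\le\alpha\le1/2$, and in the privacy range of Theorem 2, the optimal worst-case error is $\Psi(n,\alpha)^{\Theta(1)}/\varepsilon$ up to constant factors. Two questions remain.

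**The Exponent.** Our bounds do not identify the constant in the exponent. It would be interesting to know whether, as a constant stretch $t$ grows, the optimal power of $\log n$ tends to the value $1/2$ from Theorem 3.

**Switching Covers.** Our construction handles all pairs explicitly. A near-linear-time construction of a switching cover, with a fast procedure for finding the walk of a given pair, would make the method more useful on large networks.

## A Proof of Theorem 3

*Proof.* Erdős and Sachs [12] showed that for all $d,g\ge3$ there is a $d$-regular graph with girth at least $g$ and at most $4d^g$ vertices. Take $d=402$, $g=\lfloor\log_{402}(n/4)\rfloor$ and unit weights. Put $p=\lfloor(g-1)/(t+1)\rfloor$. If $c_1$ is small enough, then $p\ge1$ and $p=\Omega((\log n)/t)$.

Designate all $m$ edges. Let $A_0$ have one row for each oriented path with $p$ edges, and list the endpoints of these paths. The girth exceeds $(t+1)p$, so any other path between the same endpoints has more than $tp$ edges. This gives condition 2 of **Lemma 8**.

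Each column has $c=2p\cdot401^{p-1}\ge p$ ones. Suppose that two edges occur $i\ge1$ positions apart on one of the paths. The girth exceeds $2p$, so the subpath joining them is unique. They therefore lie together on $2(p-i)401^{p-1-i}\le c\cdot401^{-i}$ of the paths. For a fixed edge and a fixed $i$, there are at most $2\cdot401^i$ such partners. Hence
$$\|A_0^\top A_0/c-I\|_F^2\le m\sum_{i\ge1}2\cdot401^{-i}=m/200.$$
**Lemma 8** now gives $\mathcal E>\sqrt p/(300\varepsilon)$. □

## B Proofs of Proposition 1 and the Corollaries

*Proof (of **Proposition 1**).* Write $x=\log n$ and $a=\log(1/\alpha)\ge1$, so that $\Psi=(2+x/a)^a$.

1. Clearly $2^a\le\Psi\le(2+x)^a$. Bernoulli's inequality gives $\Psi\ge1+a(1+x/a)\ge2+x$.
2. Replacing $\alpha$ by $\alpha/7$ decreases the base, and raises the exponent to at most $a+3\le4a$.
3. The derivative of $a\ln(2+x/a)$ with respect to $a$ is $\ln(2+u)-u/(2+u)$, where $u=x/a$. This is positive, since $\ln(2+u)\ge(1+u)/(2+u)$. □

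*Proof (of **Corollaries 1 and 2**).* Corollary 1 follows from **Theorem 1** and part 1 of **Proposition 1**. For Corollary 2, by **Theorems 1 and 2** it suffices to decide when $\Psi$ is polylogarithmic and when it is $n^{o(1)}$.

If $\alpha=\Omega(1)$, then $\Psi$ is polylogarithmic by part 1. If $\alpha\to0$ along a subsequence, then by part 3, for every fixed $A\ge1$ we eventually have $\Psi\ge(2+(\log n)/A)^A$ along it. So $\Psi$ is not polylogarithmic.

Finally, $\log\Psi/\log n=\log(2+\mu)/\mu$, where $\mu=\log n/\log(1/\alpha)\ge1$. This tends to $0$ exactly when $\mu\to\infty$, that is, when $\alpha=n^{-o(1)}$. □
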